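# GMRES and the Adjoint – When Products with A* Improve the Convergence Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper determines when a linear solver using both $A$ and $A^*$ can have a better asymptotic worst–case convergence factor than full GMRES. Every matrix–vector product is counted once, arithmetic is exact, the dimension is unrestricted, and the solver knows an inclusion set $K$. This set is compact, has positive capacity, and neither contains nor surrounds the origin.

For normal matrices with spectrum in $K$, a product with $A$ is worth the classical factor $\rho(K)$. An occasional product with $A^*$ is shown to be worth exactly a second factor $\theta(K)$, defined through the meromorphic continuation of $\bar z$ from the outer boundary of $K$. GMRES is optimal if and only if $\theta\ge\rho$. It is never optimal for a polygon or a lens. Among regular sets, it is optimal for every exterior position of the origin precisely when $K$ lies on a line or has an ellipse as its outer boundary.

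For arbitrary matrices with field of values in a convex set $K$, the same criterion holds among randomized algorithms, and the improvement is realized by restarts of random length. Randomization can be indispensable in this class: for a lens far enough from the origin, no deterministic algorithm improves on GMRES.

**AMS Subject Classification:** 65F10, 65Y20, 30E10

**Keywords:** linear systems, Krylov subspace methods, normal matrices, field of values, polyanalytic polynomials, randomized restarts

## 1 Introduction

The errors of GMRES [22] are described by polynomials in $A$. Ehrig and Deuflhard [10] observed that restarting the error minimizing method GMERR of Weiss [26] produces polynomials in both $A$ and its adjoint, so that a restart may accelerate the iteration. They left open how to select such mixed polynomials optimally, and they suggested normal matrices as the class where the adjoint might pay off. The underlying question is whether *any* use of the adjoint can beat GMRES at an equal number of products.

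Several special answers are known. Nachtigal, Reddy and Trefethen [17] gave examples in which the normal equations are far better than GMRES, and others in which they are far worse. Mixed polynomials for normal matrices were studied by Huhtanen [16]. They were used for spectra on algebraic curves by Dana, Zykov and Ikramov [5], and for spectra in a deltoid by Gökgöz [14]. Dereziński, Epperly and Meyer [8] and Shamir [24] showed that the normal equations are optimal, up to a constant factor in the cost, if only the condition number is known. For normal matrices with a given spectral set, Chen et al. [3] proved that GMRES is optimal, again up to a constant factor, among algorithms that do not use the adjoint.

In this paper we give a necessary and sufficient condition for the worst–case convergence factor of GMRES to be optimal when the adjoint is available. Section 3 treats normal matrices with spectrum in any compact set of positive capacity that leaves the origin in the unbounded component of its complement. No smoothness or connectedness is needed for the criterion. Section 4 extends it to randomized algorithms for non–normal matrices with a prescribed convex field of values. Section 5 shows that deterministic and randomized solvers can have different optimal factors on such a class. Section 6 contains examples.

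## 2 Derivation of the approximation problem

We consider complex systems $Ax=b$ with solution $x^*\ne0$ and initial guess $x_0=0$. For a compact set $K\subset\mathbb C$, let $\Omega$ be the component of its complement in the Riemann sphere that contains $\infty$. Thus $\partial\Omega\subset K$ is the outer boundary of $K$. Throughout we assume

$$\operatorname{cap}K>0,\qquad 0\in\Omega. \tag{1}$$

For $0\notin K$, this excludes only the cases in which the convergence factor of GMRES is $0$ or $1$. With the Green function $g$ of $\Omega$ with pole at $\infty$, put

$$\rho=\rho(K)=e^{-g(0)}\in(0,1).$$

Two classes of matrices of arbitrary size will be studied:

1. $\mathcal N(K)$, the normal matrices with spectrum in $K$.
2. For convex $K$, the class $\mathcal W(K)\supset\mathcal N(K)$ of all matrices whose field of values $W(A)$ lies in $K$.

An *algorithm* may depend on $K$. It receives $b$, adaptively requests at most $N$ products, each of the form $Av$ or $A^*v$, and returns a vector $\tilde x$. All other measurable operations are free.

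For a class $\mathcal C$, let $E_N^{\rm det}(\mathcal C)$ be the infimum of all $\varepsilon$ for which some deterministic algorithm guarantees

$$\|x^*-\tilde x\|\le\varepsilon\|x^*\|$$

for all $A\in\mathcal C$ and all $b$. Define $E_N^{\rm ran}(\mathcal C)$ in the same way for randomized algorithms that succeed with probability at least $2/3$ on each input. The optimal convergence factors are

$$\gamma^{\rm det}(\mathcal C)=\limsup_{N\to\infty}E_N^{\rm det}(\mathcal C)^{1/N},\qquad
\gamma^{\rm ran}(\mathcal C)=\limsup_{N\to\infty}E_N^{\rm ran}(\mathcal C)^{1/N}.$$

The worst–case factor of GMRES is $\rho$ on both classes, see [9, 21] and Beckermann [1]. Errors and residuals give the same factor, since the condition numbers are bounded on each class. Hence $\gamma^{\rm ran}\le\gamma^{\rm det}\le\rho$, and we have to decide when equality holds.

Let $\mathcal R_{i,j}$ be the set of polynomials

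$$r(z,w)=1+\sum_{\alpha=1}^{i}\sum_{\beta=0}^{j}r_{\alpha\beta}z^\alpha w^\beta .$$

For any matrix $A$ we evaluate them in the order

$$r(A,A^*)=I+\sum_{\alpha,\beta} r_{\alpha\beta}(A^*)^\beta A^\alpha .$$

**Lemma 1.** *Let $r\in\mathcal R_{i,j}$ with $i\ge1$. An approximation with error $e$ can be turned into one with error $r(A,A^*)e$ by $i$ products with $A$ and $j$ products with $A^*$. For the approximation $x_0=0$, one product with $A$ is saved.*

*Proof.* The residual is $Ae$, so the vectors $Ae,\dots,A^ie$ cost $i$ products. Form $y_\beta=\sum_\alpha r_{\alpha\beta}A^\alpha e$. Horner's scheme gives $y=\sum_\beta(A^*)^\beta y_\beta$ with $j$ further products. Subtract $y$ from the approximation. □

This leads to the numbers

$$\varepsilon_{i,j}=\min_{r\in\mathcal R_{i,j}}\ \max_{z\in K}|r(z,\bar z)| .$$

Multiplication of polynomials shows that

$$\varepsilon_{i+i',j+j'}\le\varepsilon_{i,j}\,\varepsilon_{i',j'}. \tag{2}$$

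If $\varepsilon_{i,j}>0$, the theorems of Hahn–Banach and Carathéodory provide a finitely supported complex measure $\nu$ on $K$ with

$$\|\nu\|=\frac1{\varepsilon_{i,j}},\qquad \int d\nu=1,\qquad
\int z^\alpha\bar z^\beta\,d\nu=0\quad(1\le\alpha\le i,\ 0\le\beta\le j). \tag{3}$$

Since $\int r\,d\nu=1$ for $r\in\mathcal R_{i,j}$, the probability measure $\mu_{i,j}=|\nu|/\|\nu\|$ satisfies

$$\|r\|_{L^2(\mu_{i,j})}\ge\varepsilon_{i,j}\qquad\text{for all }r\in\mathcal R_{i,j}. \tag{4}$$

If $\varepsilon_{i,j}=0$, we let $\mu_{i,j}$ be any point mass in $K$.

**Lemma 2.** *For normal matrices,*

$$\gamma^{\rm det}(\mathcal N(K))=\gamma^{\rm ran}(\mathcal N(K))
=\gamma(K):=\inf_{i\ge1,\ j\ge0}\varepsilon_{i,j}^{1/(i+j)} .$$

*Proof.* Put $\delta_N=\min\{\varepsilon_{i,j}: i\ge1,\ i+j=N\}$. Then

$$\frac{\delta_{N+1}}{\sqrt{N+1}}\le E_N^{\rm ran}(\mathcal N(K))\le E_N^{\rm det}(\mathcal N(K))\le\delta_{N+1}. \tag{5}$$

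The last inequality follows from Lemma 1. The first is proved in the Appendix. By (2) and Fekete's lemma, $\delta_N^{1/N}$ converges to its infimum. □

## 3 Convergence analysis for normal matrices

We first write $\rho$ in a form that has a counterpart for the adjoint. Let $\mathbb D$ be the unit disk and $m$ the normalized arc length on its boundary $\mathbb T$. Functions in the Hardy spaces $H^2$ and $H^\infty$ are identified with their boundary values.

Let $F:\mathbb D\to\Omega$ be a universal covering map with $F(0)=0$. For connected $K$ this is simply a conformal map. By Myrberg's theorem [25, Ch. XI], the points of $F^{-1}(\infty)$ are the simple zeros of a Blaschke product $B$, and

$$|B|=e^{-g\circ F},\qquad\text{in particular}\quad |B(0)|=\rho. \tag{6}$$

The function $|z|e^{-g(z)}$ is bounded on $\Omega$, so $BF\in H^\infty$. Hence $F$ has finite radial limits almost everywhere. They lie in $\partial\Omega$, because $g\circ F\to0$ along almost every radius.

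If $h\in H^\infty$ and $hF\in H^\infty$, then $B$ divides $h$. Consequently,

$$\rho=\sup\{|h(0)|: h\in H^\infty,\ \|h\|_\infty\le1,\ hF\in H^\infty\}.$$

We replace the boundary function $F$ by its complex conjugate and define

$$\theta=\theta(K)=\sup\{|h(0)|: h\in H^\infty,\ \|h\|_\infty\le1,\ h\bar F\in H^\infty\}. \tag{7}$$

Thus $\theta>0$ requires that $\bar z$ continue from $\partial\Omega$ into $\Omega$ as a meromorphic function of bounded type. Simply connected domains with this continuation property are called Nevanlinna domains. Carmona, Paramonov and Fedorovskiy [2] showed that they govern the density of polynomials in $z$ and $\bar z$ of fixed degree in $\bar z$. Our problem requires the quantitative invariant (7).

**Lemma 3.** *The set $\mathcal I=\{h\in H^\infty:h\bar F\in H^\infty\}$ equals $\Theta H^\infty$, where $\Theta$ is an inner function or zero. Hence $\theta=|\Theta(0)|$. For every $\eta>\theta$ there are polynomials $f_0,f_1$ with*

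$$f_0(0)=1,\qquad f_1(0)=0,\qquad \|f_0+f_1\bar F\|_{L^2(m)}<\eta. \tag{8}$$

*Proof.* Let $M$ be the closure in $L^2(m)$ of the functions $p_0+p_1\bar F$ with polynomials $p_0,p_1$. It contains $1$ and is invariant under multiplication by the variable $\lambda$. By the theorems of Wiener and Beurling–Helson [15], every such invariant subspace has the form $\mathbf 1_EL^2$ or $uH^2$ with $|u|=1$. Note also that $hM\subset H^2$ for $h\in\mathcal I$.

In the first case $M=L^2$, so $\mathcal I=\{0\}$ and $\operatorname{dist}(1,\lambda M)=0$. We set $\Theta=0$.

In the second case put $\Theta=\bar u$. From $1,\bar F\in M$ we see that $\Theta$ is inner and belongs to $\mathcal I$. Every $h\in\mathcal I$ satisfies $h\bar\Theta\in H^2$, so $\mathcal I=\Theta H^\infty$. Moreover,

$$\operatorname{dist}(1,\lambda M)=\operatorname{dist}(\Theta,\lambda H^2)=|\Theta(0)|.$$

In both cases $\operatorname{dist}(1,\lambda M)=\theta$, which gives (8). □

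For GMRES, the Bernstein–Walsh inequality states that $\varepsilon_{i,0}\ge\rho^i$. Its extension to mixed polynomials reads as follows.

**Lemma 4.** *For all $i,j\ge0$ we have $\varepsilon_{i,j}\ge\rho^i\theta^j$, with $0^0=1$.*

*Proof.* Only the case $\theta>0$ remains. Let $r\in\mathcal R_{i,j}$. The boundary function $B^i\Theta^j\,r(F,\bar F)$ is a polynomial in $B$, $BF$, $\Theta$ and $\Theta\bar F$, so it belongs to $H^\infty$. Since $BF$ vanishes at $0$, its value there is $B(0)^i\Theta(0)^j$. Its modulus on $\mathbb T$ is at most $\max_K|r(z,\bar z)|$ almost everywhere. The maximum principle gives the claim. □

The main step is to show that this bound is asymptotically attained when adjoint products are rare. By (2), the limit

$$q_k=\lim_{j\to\infty}\varepsilon_{kj,j}^{1/j}$$

exists. It is the best reduction factor per group of $k$ products with $A$ and one product with $A^*$.

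**Theorem 5.** *For every compact set $K$ satisfying (1),*

$$\lim_{k\to\infty}\frac{q_k}{\rho^k}=\theta .$$

*Proof.* Lemma 4 gives $q_k\ge\rho^k\theta$. For the converse, fix $\eta>\theta$, choose $f_0,f_1$ as in (8), and put

$$\phi(\lambda,w)=f_0(\lambda)+f_1(\lambda)w .$$

*Step 1: localization.* For $|\lambda|\le1$ and $\zeta\in\mathbb C$ define

$$\Psi_k(\lambda,\zeta)=\inf\Big\{\max_{z\in K}|\phi(\lambda,\bar z)T(z)| : T\text{ a polynomial},\ \deg T\le k,\ T(\zeta)=1\Big\}.$$

The choice $T=1$ shows that these functions are uniformly bounded. They decrease with $k$. They are upper semicontinuous, since a polynomial admissible at $\zeta$ can be renormalized at nearby points.

The compact set $\mathbb C\setminus\Omega\supset K$ has connected complement. By the Walsh–Lebesgue theorem, each of its boundary points is a peak point for the uniform closure of the polynomials [13, Ch. II]. Explicitly, given $\zeta\in\partial\Omega$, a neighborhood $U$ of $\zeta$ and $\delta>0$, there is a polynomial $T$ with

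$$T(\zeta)=1,\qquad |T|\le1+\delta\ \text{ on }K,\qquad |T|\le\delta\ \text{ on }K\setminus U.$$

Since $\phi$ is continuous, it follows that

$$\lim_{k\to\infty}\Psi_k(\lambda,\zeta)\le|\phi(\lambda,\bar\zeta)|\qquad\text{for }\zeta\in\partial\Omega. \tag{9}$$

*Step 2: an auxiliary function.* Fix $k$. We may assume that all $\varepsilon_{kj,j}$ are positive, since otherwise $q_k=0$. Let $\nu$ be the measure (3) for the pair $(kj,j)$, and set

$$G(\lambda)=\int_K\phi(\lambda,\bar z)^j\,\frac{z}{z-F(\lambda)}\,d\nu(z),\qquad\lambda\in\mathbb D .$$

For $\beta\le j$, the function $\zeta\mapsto\int z\bar z^\beta(z-\zeta)^{-1}d\nu(z)$ is holomorphic in $\Omega$. By (3) it is $O(\zeta^{-kj-1})$ at infinity. Hence $G$ is holomorphic in $\mathbb D$ and vanishes to order at least $kj$ at every zero of $B$. Also $G(0)=\int d\nu=1$.

Let $\zeta=F(\lambda)$ be finite, and let $T$ have degree at most $k$ with $T(\zeta)=1$. Then

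$$\frac{z\,(1-T(z)^j)}{z-\zeta}$$

is a polynomial in $z$ of degree at most $kj$ without constant term. By (3), inserting the factor $T(z)^j$ into the integral does not change $G(\lambda)$. The polynomial $T$ may be chosen separately for each $\lambda$.

Take $s<1$ such that $B$ has no zero on $|\lambda|=s$. The image of this circle under $F$ has positive distance from $K$. Therefore

$$|G(\lambda)|\le\frac{C_s}{\varepsilon_{kj,j}}\,\Psi_k(\lambda,F(\lambda))^j\qquad\text{for }|\lambda|=s, \tag{10}$$

where $C_s$ is independent of $j$.

*Step 3: counting zeros.* Put $Z(s)=\sum_{B(a)=0}\log^+(s/|a|)$. By (6), $Z(s)\to-\log\rho$ as $s\to1$. Jensen's formula and (10) give

$$kj\,Z(s)\le\int_{\mathbb T}\log|G(s\lambda)|\,dm
\le\log\frac{C_s}{\varepsilon_{kj,j}}+j\int_{\mathbb T}\log\Psi_k(s\lambda,F(s\lambda))\,dm .$$

Divide by $j$ and let $j\to\infty$. Then let $s\to1$. The last integrand is bounded above, so upper semicontinuity and Fatou's lemma yield

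$$\log\frac{q_k}{\rho^k}\le\int_{\mathbb T}\log\Psi_k(\lambda,F(\lambda))\,dm .$$

Finally let $k\to\infty$. Monotone convergence, (9) and (8) imply

$$\limsup_{k\to\infty}\frac{q_k}{\rho^k}
\le\exp\int_{\mathbb T}\log|f_0+f_1\bar F|\,dm
\le\|f_0+f_1\bar F\|_{L^2(m)}<\eta .$$

Since $\eta>\theta$ was arbitrary, the proof is complete. □

We can now answer the question for normal matrices.

**Theorem 6.** *Let $K$ satisfy (1). If $\theta\ge\rho$, no deterministic or randomized algorithm has a smaller convergence factor than GMRES on $\mathcal N(K)$. If $\theta<\rho$, a smaller factor is attained by repeating one fixed cycle of products with $A$ and $A^*$.*

*Proof.* If $\theta\ge\rho$, Lemma 4 gives $\varepsilon_{i,j}\ge\rho^{i+j}$, and Lemma 2 applies. If $\theta<\rho$, Theorem 5 gives a $k$ with $q_k<\rho^{k+1}$. Then $\varepsilon_{kj,j}<\rho^{kj+j}$ for some $j$. Apply the corresponding polynomial repeatedly by Lemma 1. □

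Next we describe the criterion geometrically. The set $K$ is called *regular* if $\Omega$ is regular for the Dirichlet problem. This holds, for example, if no component of $K$ is a single point. The boundary function $F$ carries $m$ to harmonic measure [12], whose support for regular $K$ is all of $\partial\Omega$. Moving the origin to a finite point $\sigma\in\Omega$ amounts to replacing $K$ by $K-\sigma$.

**Theorem 7.** *Let $K$ be regular and satisfy (1).*

*(a) Suppose that a polynomial $P(z,\bar z)$ vanishes on a nonempty relatively open part of $\partial\Omega$, but not on all of $\partial\Omega$. Then $\theta(K-\sigma)=0$ for every finite $\sigma\in\Omega$, so GMRES is not optimal on any of the classes $\mathcal N(K-\sigma)$.*

*(b) GMRES is optimal on $\mathcal N(K-\sigma)$ for every finite $\sigma\in\Omega$, if and only if $K$ lies on a line or $\partial\Omega$ is an ellipse, circles included.*

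*Proof.* Composing $F$ with an automorphism of $\mathbb D$ and using Lemma 3, we obtain

$$\rho(K-\sigma)=|B(\lambda)|,\qquad\theta(K-\sigma)=|\Theta(\lambda)|\qquad\text{for }\sigma=F(\lambda). \tag{11}$$

(a) Assume $\Theta\ne0$, and let $d$ be the degree of $P$. The function $B^d\Theta^dP(F,\bar F)\in H^\infty$ vanishes on a subset of $\mathbb T$ of positive measure, so it is zero. Then $P(z,\bar z)$ vanishes on the support of harmonic measure, a contradiction.

(b) By Theorem 6 and (11), optimality for all $\sigma$ means $|B|\le|\Theta|$ in $\mathbb D$. By Lemma 3 this is equivalent to

$$B\bar F\in H^\infty. \tag{12}$$

On a line, $\bar z$ is an affine function of $z$, so (12) holds. For an ellipse we have $F=c/B+c_0+c_1B$ with constants $c,c_0,c_1$. Then (12) follows from $\bar B=1/B$ on $\mathbb T$.

Conversely, assume (12). The meromorphic function $(B\bar F)/B$ has boundary values $\bar F$. By uniqueness of boundary values, it is invariant under the covering transformations. It therefore equals $S\circ F$ for a function $S$ that is holomorphic in $\Omega\setminus\{\infty\}$ and satisfies $|S|\le Ce^g$. In particular, $S$ is bounded on bounded sets and has at most a simple pole at $\infty$.

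The real–valued polynomials $P(z,\bar z)$ of degree at most two without constant term form a real space of dimension five. Removing the pole of $P(z,S(z))$ at $\infty$ imposes four real linear conditions. Thus $P(z,S(z))$ is bounded in $\Omega$ for some $P\ne0$. Its lift to $\mathbb D$ has real boundary values and is therefore constant. After subtracting this constant,

$$P(z,S(z))=0\ \text{ in }\Omega,\qquad P(z,\bar z)=0\ \text{ on }\partial\Omega .$$

If $P$ is linear or reducible over $\mathbb C$, these identities hold for a linear factor. Then $\partial\Omega$, and hence $K$, lies on a line.

Otherwise $\partial\Omega$ lies on a nondegenerate conic. Unless $\partial\Omega$ is a complete ellipse, its complement is connected and equals $\Omega$. Then $\Omega$ contains the foci of the conic. But $P(z,S)=0$ has no holomorphic solution near a focus, cf. [6]. For a circle, the equation $(z-z_0)(S-\bar z_0)=a^2$ fails at $z=z_0$. For the other conics, the equation is quadratic in $S$ and its discriminant has a simple zero at each focus. Hence $\partial\Omega$ is an ellipse. □

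**Remark.** Part (a) covers polygons, half disks, the annular sectors of [3] with nonempty interior, and unions of two disjoint disks. It also covers *lenses*, that is, intersections of two disks whose boundaries cross. The geometric step in (b) is a variant of Sakai's classification of null quadrature domains [23]. The conclusion recalls the theorem of Faber and Manteuffel [11]: in both exceptional cases a short recurrence, of Lanczos or Chebyshev type, already attains the factor $\rho$.

## 4 Algorithmic realization for non–normal matrices

Now let $K$ be convex. For $A\in\mathcal W(K)$, the norm of $r(A,A^*)$ is not controlled by the values of $r(z,\bar z)$ on $K$. We show that, for a suitable family of polynomials, the discrepancy is small on average over the cycle length. The proof uses the positive double layer kernel of Delyon and Delyon [7], which Beckermann [1] applied to Faber polynomials.

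Let $\Phi$ map $\Omega$ conformally onto $\{|w|>1\}\cup\{\infty\}$, with inverse

$$\psi(w)=cw+c_0+c_1w^{-1}+\cdots,\qquad c=\operatorname{cap}K. \tag{13}$$

Then $|\Phi(0)|=1/\rho$.

**Lemma 8.** *Let $K$ be convex, satisfy (1), and have $\theta<\rho$. There are integers $j,L\ge1$, a number $0<q<1$ and polynomials $r_i\in\mathcal R_{i,j}$, $L<i\le2L$, such that*

$$\frac1L\sum_{i=L+1}^{2L}\rho^{-(i+j)}\,\|r_i(A,A^*)e\|\le q\,\|e\| \tag{14}$$

*for all $A\in\mathcal W(K)$ and all vectors $e$. If $\theta<\rho/2$, one can take $j=1$.*

*Proof.* A segment has $\theta=\rho$. Hence $K$ has interior points, and $F$ extends to a homeomorphism of the closures.

*Step 1: the polynomials.* Choose $\eta>\theta$ and $j$ with $2\eta^j<\rho^j$. Take $f_0,f_1$ from (8). The function $\log|f_0+f_1\bar F|$ is upper semicontinuous on $\mathbb T$ and has mean less than $\log\eta$. Hence there is a polynomial $p$ with

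$$\operatorname{Re}p>\log|f_0+f_1\bar F|\ \text{ on }\mathbb T,\qquad \operatorname{Re}p(0)<\log\eta .$$

Transplant the function $\big(e^{p(0)-p(\lambda)}(f_0(\lambda)+f_1(\lambda)w)\big)^j$ to $\Omega$ by $\zeta=F(\lambda)$. Approximate its coefficients uniformly by polynomials in $1/\Phi$, keeping their values at $\zeta=0$. We obtain

$$\varphi(\zeta,w)=\sum_{\beta=0}^j\varphi_\beta(\zeta)w^\beta,\qquad
\varphi(0,w)\equiv1,\qquad
\eta_1:=\max_{\zeta\in\partial K}|\varphi(\zeta,\bar\zeta)|<\frac{\rho^j}2, \tag{15}$$

where every $\varphi_\beta$ is a polynomial in $1/\Phi$ of degree at most some $L_0$.

For $z$ in the interior of $K$ define

$$r_i(z,w)=\frac{\Phi(0)^{-i}}{2\pi\mathrm i}\int_{\partial K}\Phi(\zeta)^i\varphi(\zeta,w)\Big(\frac1{\zeta-z}-\frac1\zeta\Big)\,d\zeta. \tag{16}$$

Move the contour to a large circle. The pole at $\zeta=0$ contributes the constant $1$. On the circle, expand the bracket as $\sum_{\alpha\ge1}z^\alpha\zeta^{-\alpha-1}$. Only terms with $\alpha\le i$ contribute, so $r_i\in\mathcal R_{i,j}$.

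*Step 2: a positive kernel.* By continuity it suffices to prove (14) when $W(A)$ lies in the interior of $K$. For $\zeta\in\partial K$ with outer unit normal $\hat n$, put

$$R=(\zeta I-A)^{-1},\qquad Y=\hat n\,(\bar\zeta I-A^*)+\overline{\hat n}\,(\zeta I-A).$$

The matrix $Y$ is positive semidefinite because $W(A)\subset K$. With arc length $ds$ we have $d\zeta=\mathrm i\,\hat n\,ds$. Cauchy's formula gives

$$R^*YR=\hat nR+\overline{\hat n}R^*,\qquad \frac1{2\pi}\int_{\partial K}R^*YR\,ds=2I. \tag{17}$$

Let $i>L_0$. On $\partial K$, the function $\overline{\Phi^i\varphi_\beta}$ is a polynomial in $1/\Phi$ without constant term. Moving the contour to infinity shows that $\int\overline{\Phi^i\varphi_\beta}\,R\,d\zeta=0$. Taking adjoints, we get $\int\Phi^i\varphi_\beta\,\overline{\hat n}R^*\,ds=0$. Therefore (16) and (17) imply

$$\Phi(0)^i\,r_i(A,A^*)=\frac1{2\pi}\int_{\partial K}\Phi^i\,\varphi(\zeta,A^*)\Big(R^*YR-\frac{\hat n}\zeta I\Big)\,ds .$$

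Write $\varphi(\zeta,w)=\varphi(\zeta,\bar\zeta)+\chi(\zeta,w)(\bar\zeta-w)$. Here $\chi$ is a polynomial in $w$ whose coefficients are bounded on $\partial K$. Since $(\bar\zeta I-A^*)R^*=I$, we arrive at

$$\Phi(0)^i\,r_i(A,A^*)e=\frac1{2\pi}\int_{\partial K}\Phi^i\varphi(\zeta,\bar\zeta)\,R^*YRe\,ds+d_i, \tag{18}$$

where

$$d_i=\int_{\partial K}\Phi^i\,y\,ds,\qquad
y=\frac1{2\pi}\Big(\chi(\zeta,A^*)YRe-\frac{\hat n}\zeta\varphi(\zeta,A^*)e\Big).$$

By positivity, (17) and the Cauchy–Schwarz inequality, the first term on the right of (18) has norm at most $2\eta_1\|e\|$.

*Step 3: averaging the remainder.* The function $y$ does not depend on $i$. Since $\|A\|\le2\max_K|z|$, the matrices $Y$, $\chi(\zeta,A^*)$ and $\varphi(\zeta,A^*)$ are bounded independently of $A$. By (17),

$$\int_{\partial K}\|YRe\|^2ds\le\sup\|Y\|\int_{\partial K}\langle R^*YRe,e\rangle\,ds=4\pi\sup\|Y\|\;\|e\|^2 .$$

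Thus $\int\|y\|^2ds\le C^2\|e\|^2$, where $C$ depends only on $K$ and $\varphi$.

The Gram matrix in $L^2(ds)$ of $L$ consecutive powers of $\Phi$ has norm at most

$$\Lambda_L=\sum_{|l|<L}\Big|\int_{\partial K}\Phi^l\,ds\Big| .$$

As $\partial K$ is rectifiable, these integrals are, up to a factor $2\pi$, Fourier coefficients of $|\psi'|\in L^1(\mathbb T)$. The Riemann–Lebesgue lemma gives $\Lambda_L=o(L)$. Applying the Gram bound to each component of $y$, we get

$$\sum_{i=L+1}^{2L}\|d_i\|^2\le\Lambda_LC^2\|e\|^2 .$$

For $L\ge L_0$, the left side of (14) is therefore at most

$$\rho^{-j}\Big(2\eta_1+C\sqrt{\Lambda_L/L}\Big)\|e\| .$$

By (15), the factor is less than one for large $L$. □

The polynomials $r_i$ depend only on $K$. For a budget of $N$ products they define the following method, which needs no inner products.

1. Set $x=0$ and $\ell=2L+j$.
2. While at least $\ell$ products remain, perform steps 3–6.
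3. Draw $i$ uniformly from $\{L+1,\dots,2L\}$, independently of earlier draws. Let $r_{\alpha\beta}$ be the coefficients of $r_i$.
4. Compute $v_1=b-Ax$ and $v_{\alpha+1}=Av_\alpha$ for $\alpha=1,\dots,i-1$.
5. Set $y=\sum_\alpha r_{\alpha j}v_\alpha$. For $\beta=j-1,\dots,0$, replace $y$ by $A^*y+\sum_\alpha r_{\alpha\beta}v_\alpha$.
6. Replace $x$ by $x-y$.

**Theorem 9.** *Let $K$ be convex and satisfy (1). Then $\gamma^{\rm ran}(\mathcal W(K))=\rho$ if and only if $\theta\ge\rho$. If $\theta<\rho$, there are constants $C$ and $\tilde\rho<\rho$, depending only on $K$, such that the method above satisfies*

$$\mathbb E\,\|x^*-\tilde x\|\le C\tilde\rho^{\,N}\|x^*\|$$

*for all $N$, all $A\in\mathcal W(K)$ and all $b$.*

*Proof.* If $\theta\ge\rho$, use Theorem 6 and $\mathcal N(K)\subset\mathcal W(K)$.

Let $\theta<\rho$. Denote by $e_t$ the error and by $N_t$ the number of products after $t$ cycles. By Lemma 1 and (14), the sequence $q^{-t}\rho^{-N_t}\|e_t\|$ is a supermartingale. The number $t_*$ of cycles performed is a bounded stopping time, with $N_{t_*}>N-\ell$ and $t_*>N/\ell-1$. Optional stopping gives

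$$\mathbb E\,\|e_{t_*}\|\le\rho^{N-\ell}q^{N/\ell-1}\|x^*\| .$$

This is the asserted bound with $\tilde\rho=\rho\,q^{1/\ell}$. Markov's inequality yields $\gamma^{\rm ran}\le\tilde\rho$. □

For a convex polygon or a lens we have $\theta=0$, so one adjoint product per cycle is enough. This reverses the proportions of restarted GMERR, whose cycles consist of one product with $A$ and many with $A^*$.

## 5 Limits of deterministic methods

The random cycle length cannot in general be replaced by a deterministic restart rule, however much information the rule uses.

**Theorem 10.** *Let $K$ have interior points and be the intersection of finitely many closed disks of radii at most $a$. If $\operatorname{dist}(0,K)\ge3a$, then*

$$E_N^{\rm det}(\mathcal W(K))\ge\tfrac25\,\rho^{N+1}\qquad\text{for all }N .$$

*In particular, $\gamma^{\rm det}(\mathcal W(K))=\rho$.*

*Proof.* Put $d=\operatorname{dist}(0,K)$ and use the notation (13). The number $c/\rho$ is the geometric mean of $|z|$ with respect to the equilibrium measure of $K$. Since also $c\le a$,

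$$d\le\frac c\rho\le d+2a\le\frac53d,\qquad \rho\le\frac cd\le\frac c{3a}\le\frac13. \tag{19}$$

*Step 1: a family of matrices.* Let $T_p$ be the upper Hessenberg Toeplitz matrix of order $p$ with subdiagonal $c$, diagonal $c_0$ and superdiagonals $c_1,c_2,\dots$. Put $\tau=c^2/(2a)$.

To *cut* the matrix at an index $l<p$ means to replace the entry $(l+1,l)$ by $\tau$, and all entries $(\alpha,\beta)$ with $\alpha\le l<\beta$ by zero. Let $H$ arise from $T_p$ by cuts at the indices of a set $J$. It is block lower triangular, with $|J|+1$ diagonal blocks of the form $T_{p'}$. We claim that $W(H)\subset K$.

Let $\hat n$ be an outer unit normal of $K$ at a boundary point $\zeta$, and set $h(z)=\operatorname{Re}\overline{\hat n}(\zeta-z)$. Then

$$h(z)\ge\frac{|z-\zeta|^2}{2a}\qquad(z\in K). \tag{20}$$

For the normal of one of the disks, this follows from the inequality defining that disk. Any other unit normal at $\zeta$ is a nonnegative combination of such normals with coefficient sum at least one.

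Take a vector $v=(v_1,\dots,v_{p'})$, and write $v(w)=\sum_\alpha v_\alpha w^{\alpha-1}$. Then $\langle T_{p'}v,v\rangle=\int\psi\,|v(w)|^2dm$. By Jensen's formula, the geometric mean of $|\psi-\zeta|$ on $\mathbb T$ is at least $c$. That of $|v(w)|$ is at least $\max(|v_1|,|v_{p'}|)$. Hence (20) gives

$$\int_{\mathbb T}h(\psi)\,|v(w)|^2\,dm\ge\frac\tau2\big(|v_1|^2+|v_{p'}|^2\big).$$

Summing over the blocks of a unit vector $v\in\mathbb C^p$, we obtain

$$h(\langle Hv,v\rangle)\ge\sum_{l\in J}\Big(\frac\tau2|v_l|^2+\frac\tau2|v_{l+1}|^2-\tau|v_l||v_{l+1}|\Big)\ge0 .$$

This holds for every supporting half plane, so $W(H)\subset K$.

*Step 2: an entry of the inverse.* The recurrence for Hessenberg determinants is equivalent to the expansion

$$\frac c{\psi(w)}=\sum_{p\ge0}(-c)^{-p}\det T_p\;w^{-p-1}$$

at infinity, where $\det T_0=1$. Express the coefficients as contour integrals and move the contour to $\mathbb T$. The only pole crossed is $w_0=\Phi(0)$. The distortion theorem for exterior maps [20] gives $|\psi'(w_0)|\ge c(1-|w_0|^{-2})$. With (19),

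$$c^{-p}|\det T_p|\le\frac{\rho^{-p}}{1-\rho^2}+\frac cd\le\frac32\rho^{-p}.$$

By Cramer's rule, $|(H^{-1})_{p,1}|$ is the product of the subdiagonal entries divided by $|\det H|$. The determinant is the product of the determinants of the diagonal blocks. Therefore

$$|(H^{-1})_{p,1}|\ge\frac{2\rho^p}{3c}\Big(\frac{2\tau}{3c}\Big)^{|J|}
=\frac{2\rho^p}{3c}\Big(\frac c{3a}\Big)^{|J|}
\ge\frac2{3c}\,\rho^{p+|J|}. \tag{21}$$

*Step 3: answering the queries.* We use a resisting oracle in the manner of Nemirovski and Yudin [18]. Fix a deterministic algorithm, a dimension $n\ge2N+3$, a unit vector $b=u_1$ and a point $z_0\in K$. We construct

$$A=UHU^*+z_0(I-UU^*)$$

while the algorithm runs. The columns $u_1,u_2,\dots$ of $U$ are orthonormal. Each new column is chosen orthogonal to all vectors queried so far, including the current one.

Start with $k=1$ and $J=\emptyset$. When a vector $v$ is queried, only the first $k$ entries of $U^*v$ can be nonzero.

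- If $Av$ is requested, choose $u_{k+1}$. The answer involves only the first $k$ columns of $H$, which are determined by the cuts at indices up to $k$. Give this answer and increase $k$ by one.
- If $A^*v$ is requested, add $k$ to $J$. The first $k$ rows of $H$ now vanish beyond column $k$. The answer is therefore determined without a new column of $U$.

A cut at the current index $k$ changes no earlier answer.

Suppose that the algorithm stops after $i$ products with $A$ and $j$ products with $A^*$. Then $k=i+1$ and $|J|\le j$. Set $p=i+2$, and choose the last column $u_p$ orthogonal also to the output $\tilde x$. By Step 1, $A\in\mathcal W(K)$, and so $\|x^*\|\le1/d$. Now (21) and (19) give

$$\frac{\|x^*-\tilde x\|}{\|x^*\|}\ge d\,|\langle x^*,u_p\rangle|
=d\,|(H^{-1})_{p,1}|\ge\frac{2d}{3c}\rho^{N+2}\ge\frac25\rho^{N+1}. \qquad\square$$

**Corollary 11.** *Let $K$ be a lens formed by two disks of radii at most $a$, with $\operatorname{dist}(0,K)\ge3a$. Then*

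$$\gamma^{\rm ran}(\mathcal W(K))<\gamma^{\rm det}(\mathcal W(K))=\rho .$$

*Proof.* Theorem 7(a) gives $\theta=0$. Apply Theorems 9 and 10. □

On this class, randomization improves the best attainable error by a factor that is exponential in the number of products. By Lemma 2, this cannot happen on any of the classes $\mathcal N(K)$. For general convex sets, a criterion for $\gamma^{\rm det}(\mathcal W(K))=\rho$ remains open.

## 6 Examples

Theorems 6 and 9 decide whether a gain exists, but they do not estimate its size. The gain may be small, and we make no claim about rounding errors. The following cases can be evaluated explicitly.

**Disks and GMERR.** On the circle $|z-z_0|=a$ we have $\bar z=\bar z_0+a^2/(z-z_0)$. The right side is bounded in $\Omega$, so $\theta=1$.

A GMERR cycle of length $k$ has its error polynomial in $\mathcal R_{1,k}$. By Lemma 4 and (4), the worst–case relative error on $\mathcal N(K)$ after $t$ cycles is at least $\rho^t$, whatever cycle lengths are prescribed. In particular, GMERR without restarts does not converge uniformly on this class. For real $z_0$ the measure in (4) can be symmetrized, so the same holds for real matrices. The estimate in [10, Section 3] involving polynomials with $p(0)=1$, $p'(0)=0$ is thus valid for symmetric matrices, but not for all normal ones.

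**An oval.** Let $K_0$ have the exterior map $\psi(w)=w+\delta/(w-a)$, where $0<a<1$ and $\delta>0$ is small. Then $K_0$ is convex. In the variable $v=1/w$, the boundary values $\bar\psi$ continue as $v+\delta/(v-a)$. For $K=K_0-\psi(1/v)$ with $0<|v|<1$, formula (11) gives

$$\rho=|v|,\qquad\theta=\Big|\frac{v-a}{1-av}\Big| .$$

So GMRES is optimal on $\mathcal N(K)$ when the origin is far from the oval, but not when $v$ is close to $a$.

**Three segments.** Let $K=\{z:z^3\in[1,\kappa^3]\}$ with $\kappa>1$. For $l\ge2$, choose $\beta\in\{0,1,2\}$ with $l+\beta\equiv0\pmod 3$. Then $l-\beta\ge1$, and $|z|^l=z^{l-\beta}\bar z^\beta$ on $K$. Hence $p(|z|)$ agrees on $K$ with an element of $\mathcal R_{i,2}$ whenever $\deg p\le i$, $p(0)=1$ and $p'(0)=0$.

Take $p(t)=(1-C'(0)t)\,C(t)$, where $C$ is the Chebyshev polynomial of degree $i-1$ for $[1,\kappa]$, normalized by $C(0)=1$. This gives the upper bound in

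$$\gamma(K)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\text{whereas}\qquad
\rho(K)=\Big(\frac{\kappa^{3/2}-1}{\kappa^{3/2}+1}\Big)^{1/3}.$$

The lower bound for $\gamma(K)$ follows from Theorem 6 for the subset $[1,\kappa]$. Asymptotically, each further digit costs of the order of $\kappa^{3/2}$ products with GMRES and $\kappa$ products with the normal equations. Two adjoint products in the whole computation reduce this to $\kappa^{1/2}$.

**A spiral.** Let $K=\{e^{(1+\mathrm i\omega)t}:-1\le t\le1\}$ with real $\omega\ne0$. On $K$, the monomials $z^\alpha\bar z^\beta$ with $1\le\alpha,\beta\le k$ are exponentials $e^{\lambda_lt}$. Their $k^2$ exponents are distinct, nonzero and of size $O(k)$.

Form the divided difference of $\lambda\mapsto e^{\lambda t}$ at $0,\lambda_1,\dots,\lambda_{k^2}$ and multiply it by $\prod_l(-\lambda_l)$. The result is the restriction of an element of $\mathcal R_{k,k}$. The Hermite–Genocchi formula [19] yields

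$$\varepsilon_{k,k}\le\frac{(Ck)^{k^2}e^{Ck}}{(k^2)!}\le\Big(\frac{C'}k\Big)^{k^2}.$$

Thus $\gamma(K)=0<\rho(K)$. With the adjoint, convergence on $\mathcal N(K)$ is superlinear, uniformly in the dimension.

## References

[1] B. Beckermann: *Image numérique, GMRES et polynômes de Faber.* C. R. Math. Acad. Sci. Paris **340**, pp. 855–860 (2005).

[2] J.J. Carmona, P.V. Paramonov, K.Yu. Fedorovskiy: *On uniform approximation by polyanalytic polynomials and the Dirichlet problem for bianalytic functions.* Sb. Math. **193**, pp. 1469–1492 (2002).

[3] C. Chen, E.N.W. Epperly, M.W. Mahoney, R.A. Meyer, J. Urschel: *A new angle on matrix-vector complexity.* arXiv:2611.31955 (2026).

[4] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan: *Query lower bounds for log-concave sampling.* J. ACM **71**, Article 29 (2024).

[5] M. Dana, A.G. Zykov, Kh.D. Ikramov: *A minimal residual method for a special class of linear systems with normal coefficient matrices.* Zh. Vychisl. Mat. Mat. Fiz. **45**, pp. 1928–1937 (2005).

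[6] P.J. Davis: *The Schwarz Function and its Applications.* Mathematical Association of America (1974).

[7] B. Delyon, F. Delyon: *Generalization of von Neumann's spectral sets and integral representation of operators.* Bull. Soc. Math. France **127**, pp. 25–41 (1999).

[8] M. Dereziński, E.N. Epperly, R.A. Meyer: *The matrix-vector complexity of Ax = b.* arXiv:2602.04842 (2026).

[9] T.A. Driscoll, K.-C. Toh, L.N. Trefethen: *From potential theory to matrix iterations in six steps.* SIAM Rev. **40**, pp. 547–578 (1998).

[10] R. Ehrig, P. Deuflhard: *GMERR – an Error Minimizing Variant of GMRES.* Preprint SC 97–63, Konrad–Zuse–Zentrum Berlin (1997).

[11] V. Faber, T. Manteuffel: *Necessary and sufficient conditions for the existence of a conjugate gradient method.* SIAM J. Numer. Anal. **21**, pp. 352–362 (1984).

[12] S.D. Fisher: *Function Theory on Planar Domains.* Wiley: New York (1983).

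[13] T.W. Gamelin: *Uniform Algebras.* Prentice–Hall: Englewood Cliffs (1969).

[14] N. Gökgöz: *Generalized Chebyshev Acceleration.* arXiv:2504.18465 (2025).

[15] H. Helson: *Lectures on Invariant Subspaces.* Academic Press: New York (1964).

[16] M. Huhtanen: *Orthogonal polyanalytic polynomials and normal matrices.* Math. Comp. **72**, pp. 355–373 (2003).

[17] N.M. Nachtigal, S.C. Reddy, L.N. Trefethen: *How fast are nonsymmetric matrix iterations?* SIAM J. Matrix Anal. Appl. **13**, pp. 778–795 (1992).

[18] A.S. Nemirovski, D.B. Yudin: *Problem Complexity and Method Efficiency in Optimization.* Wiley: New York (1983).

[19] N.E. Nörlund: *Vorlesungen über Differenzenrechnung.* Springer: Berlin (1924).

[20] Ch. Pommerenke: *Univalent Functions.* Vandenhoeck & Ruprecht: Göttingen (1975).

[21] T. Ransford: *Potential Theory in the Complex Plane.* Cambridge University Press (1995).

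[22] Y. Saad, M.H. Schultz: *GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems.* SIAM J. Sci. Stat. Comput. **7**, pp. 856–869 (1986).

[23] M. Sakai: *Null quadrature domains.* J. Analyse Math. **40**, pp. 144–154 (1981).

[24] O. Shamir: *A Simple Complexity Lower Bound for Solving Ax = b.* arXiv:2609.10874 (2026).

[25] M. Tsuji: *Potential Theory in Modern Function Theory.* Maruzen: Tokyo (1959).

[26] R. Weiss: *Error–minimizing Krylov subspace methods.* SIAM J. Sci. Comput. **15**, pp. 511–527 (1994).

## Appendix: Reduction of arbitrary algorithms to polynomials

We prove the first inequality in (5). The argument is the Krylov simulation of Chewi et al. [4], in the form given by Shamir [24] and extended to normal matrices in [3]. We additionally count the two kinds of products separately.

Let $\mu$ be the average of the $N+1$ measures $\mu_{i+1,j}$ from (4) with $i,j\ge0$ and $i+j=N$. Then

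$$\|r\|_{L^2(\mu)}\ge\frac{\delta_{N+1}}{\sqrt{N+1}}\qquad\text{for }r\in\mathcal R_{i+1,j},\ i+j\le N. \tag{22}$$

Let $\mu$ have weights $w_1,\dots,w_M$ at the distinct points $z_1,\dots,z_M$. For a large integer $d$ and a unit vector $f\in\mathbb C^d$, put

$$D=\bigoplus_{l=1}^Mz_lI_d,\qquad \hat x=\bigoplus_{l=1}^M\sqrt{w_l}\,f .$$

The input is $A=QDQ^*$, $b=QD\hat x$, with a Haar distributed unitary matrix $Q$. Its solution $x^*=Q\hat x$ has norm one.

Condition on the random choices of the algorithm, and assume without loss that it makes exactly $N$ queries $u_1,\dots,u_N$. Set $v_t=Q^*u_t$ and $\mathcal L_0=\operatorname{span}\{D\hat x\}$. Obtain $\mathcal L_t$ from $\mathcal L_{t-1}$ by adjoining $v_t$ and either $Dv_t$ or $D^*v_t$, according to the kind of query.

Fixing the image or the preimage of a vector under a Haar unitary leaves a Haar distributed isometry between the orthogonal complements. Inductively, given the history up to step $t-1$, including $\mathcal L_{t-1}$ and $Q|_{\mathcal L_{t-1}}$, the restriction of $Q$ to $\mathcal L_{t-1}^\perp$ is such an isometry.

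Hence the component of $v_t$ in $\mathcal L_{t-1}^\perp$, if nonzero, has a uniformly distributed direction. Multiply this direction by an independent radius with the appropriate chi distribution, and add an independent standard Gaussian vector in $\mathcal L_{t-1}$. This produces a standard complex Gaussian vector $g_t$, independent of the history, with

$$v_t\in\mathcal L_{t-1}+\operatorname{span}\{g_t\}.$$

If the component is zero, choose $g_t$ independently. The vector $g_t$ reveals nothing about $Q$ beyond $v_t$, so it can be added to the history. Treat the output $\tilde x$ in the same way as a last vector $u_{N+1}$, to which no product is applied. The vectors $g_1,\dots,g_{N+1}$ are then independent.

Let $\mathcal G$ be the span of their components in the $M$ eigenspaces of $D$. This space is invariant under $D$ and $D^*$. By induction, after $i$ products with $A$ and $j$ products with $A^*$, every vector of $\mathcal L_{i+j}$ has the form

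$$p(D,D^*)D\hat x+y,\qquad \deg_zp\le i,\quad\deg_wp\le j,\quad y\in\mathcal G .$$

Consequently,

$$Q^*(x^*-\tilde x)\in r(D,D^*)\hat x+\mathcal G$$

for some $r\in\mathcal R_{i+1,j}$ with $i+j=N$.

Let $s_l$ be the distance from $f$ to the span of the $l$th components of $g_1,\dots,g_{N+1}$. By (22),

$$\|x^*-\tilde x\|^2\ge\sum_{l=1}^Mw_l\,s_l^2\,|r(z_l,\bar z_l)|^2\ge\frac{\delta_{N+1}^2}{N+1}\,\min_ls_l^2 .$$

Since $\mathbb E(1-s_l^2)=(N+1)/d$, the minimum tends to one in probability as $d\to\infty$. For every $\varepsilon<\delta_{N+1}/\sqrt{N+1}$ and large $d$, the error therefore exceeds $\varepsilon$ with probability greater than $1/2$. Averaging over $Q$ shows that the same holds for at least one fixed input. This proves (5). □
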